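# How often must an estimate sequence overrule a Wolfe line search?

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang's nonmonotone approximate sequence algorithm obtains the optimal rate for smooth convex minimization by overruling some trial steps of a Wolfe line search. We ask how many steps have to be overruled. Suppose the cosine between each search direction and the negative gradient is at least $c\in(0,1)$, the Armijo parameter is $\delta\le 1/2$, and the Wolfe steps are otherwise arbitrary. A deterministic safeguard may replace at most $m$ of $N$ trial points by points of its own choice. Consider convex functions, in unrestricted dimension, with $L$-Lipschitz gradient and initial level set of diameter $D$. We prove that the best worst-case error is, up to constants and powers of $1+\ln(N/m)$,
$$
LD^2\min\Big\{\frac1N,\ \frac1{m^{2-p}N^{p}}\Big\},\qquad p=\frac{\delta c}{1-c+\delta c}.
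$$
Thus about $N^{(1-p)/(2-p)}$ corrections are needed before the order of the monotone method improves at all. The rate $O(1/N^2)$ requires correcting a fixed fraction of the steps in the worst case. The upper bound is attained without knowing $L$.

**Keywords** Wolfe line search · Estimate sequence · Safeguarded acceleration · Convex optimization · Oracle complexity

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex with an $L$-Lipschitz gradient. A line search method for the problem
$$
\min_{x\in\mathbb R^n} f(x) \tag{1.1}
$$
computes at the iterate $x_k$ a direction $d_k$, a stepsize $h_k$ and a trial point $\bar x_{k+1}=x_k+h_kd_k$. The monotone method always takes $x_{k+1}=\bar x_{k+1}$. With gradient-related directions, Wolfe stepsizes and a bounded level set, its error after $N$ iterations is $O(1/N)$. The optimal order for first-order methods is $1/N^2$ [11, 12].

The nonmonotone approximate sequence algorithm (NASA) of Zhang [15] closes this gap. It tests each trial point against a version of Nesterov's estimate sequence, and substitutes an accelerated gradient step when the test fails. Karimi and Vavasis [5] later used a similar test for conjugate gradient steps. In the experiments of [15] the test often had no effect: with Dai–Yuan directions, NASA and the monotone method produced the same iterates on 86 of 142 problems. This raises a question. *What can be guaranteed if the line search may be overruled only $m$ times in $N$ iterations?*

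The two methods above give the orders $1/N$ (never overrule) and $1/m^2$ (spend all corrections on an accelerated method). A natural guess for the answer is $1/(mN)$. Up to logarithms, accelerated proximal point schemes [3, 7, 10] give this order with $m$ outer iterations and $N$ inner gradient steps. However, their inner method works on a regularized function, so every step is altered. Extrapolation of gradient descent at the end of the run, or periodically, is studied in [8, 9]. Gradient descent with relative errors, which is close to an angle condition, is studied in [13]. To our knowledge, the dependence on $m$ has not been determined for a line search on $f$ itself.

We show that the guess is wrong, and we determine the answer up to logarithmic factors. Let $c<1$ be the angle constant of the directions, let $\delta\le1/2$ be the Armijo parameter, and put
$$
p=\frac{\delta c}{1-c+\delta c}. \tag{1.2}
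$$
For deterministic safeguards, with the worst case taken over all dimensions and all admissible trial steps, the optimal error is $LD^2\min\{N^{-1},m^{p-2}N^{-p}\}$. Here $D$ is the diameter of the initial level set. In other words, $T$ consecutive Wolfe steps contribute to acceleration as much as one proximal step of size $T^p/L$. For the parameters tested in [15], $p$ is about $10^{-12}$.

The outer loop of our algorithm is the accelerated proximal point scheme [3, 10] applied to a cutting plane model, as in accelerated bundle and memory methods [2, 6]. The lower bound uses the resisting oracle of Nemirovsky and Yudin [11], smoothed as in [4]; see [14] for related bounds against proximal oracles. The main new ingredient is a construction in which, from any point that the safeguard selects, $N/m$ Wolfe steps reveal only a bounded number of pieces of the hard function.

Section 2 defines safeguards and describes the algorithm. Section 3 proves its convergence rate. Section 4 proves the lower bound and applies it to NASA, and Sect. 5 concludes.

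Throughout, $g(x)$ is the gradient of $f$ as a column vector and $\|\cdot\|$ is the Euclidean norm. The integers $m,N$ satisfy $1\le m\le N$, and
$$
\lambda=1+\ln(N/m).
$$
The letter $C$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the line search parameters $\delta,\sigma,c$.

## 2 Algorithm description

Fix $0<\delta<\sigma<1$ and $0<c_1<c_2$, and put $c=c_1/c_2$. We use the condition on directions from [15].

**Direction Assumption** The direction $d$ at $x$ satisfies $d^Tg(x)\le-c_1\|g(x)\|^2$ and $\|d\|\le c_2\|g(x)\|$.

**Definition 2.1** Let $g=g(x)\ne0$. A vector $s\neq0$ is a *trial step* at $x$ if
$$
-g^Ts\ge c\|g\|\|s\|, \tag{2.1}
$$
$$
f(x+s)\le f(x)+\delta g^Ts, \tag{2.2}
$$
$$
g(x+s)^Ts\ge\sigma g^Ts. \tag{2.3}
$$

Trial steps are exactly the Wolfe steps along directions satisfying the Direction Assumption. Given $s$, one may take $d=c_2\|g\|s/\|s\|$.

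**Definition 2.2** A *safeguard* is a deterministic rule of the following kind. At iteration $k$ it is shown a trial step $s_k$ at $x_k$, and the values of $f$ and $g$ at $x_k$ and at $\bar x_{k+1}=x_k+s_k$. Using everything shown so far, it either *accepts*, setting $x_{k+1}=\bar x_{k+1}$, or makes a *correction*, choosing any $x_{k+1}\in\mathbb R^n$. The rule may depend on $m$, $N$, $L$ and the line search parameters. It stops if it finds a minimizer.

The safeguard has no control over which trial step is offered. Any extra evaluation of $f$ and $g$ costs one correction.

Our safeguard lets the line search run for a cycle of about $N/m$ steps. It then measures how long a proximal step the cycle was worth, and extrapolates accordingly.

**Algorithm 2.1**

**Step 0: Initialization.** Set $T=\lfloor N/m\rfloor$, $K=\lceil2\lambda^2\rceil$, $\xi_0=v_0=x_0$, $H_{-1}=\infty$ and $i=0$.

**Step 1: Extrapolation.** Set $\alpha_i=2/(i+2)$ and move to $y_0=(1-\alpha_i)\xi_i+\alpha_iv_i$. For $i\ge1$ this is a correction.

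**Step 2: Line search cycle.** For $j=0,1,\dots$, do the following.

- If $g(y_j)=0$, stop. Otherwise obtain a trial step $s$ at $y_j$, and let $\pi_j=\sum_{l<j}\|s_l\|$.
- If $j=0$ or $\|s\|\le\pi_j/\lambda$, accept $s_j=s$. Otherwise *shorten* the step to $s_j=\pi_js/(\lambda\|s\|)$, which is a correction.
- Set $y_{j+1}=y_j+s_j$.

End the cycle once $T$ steps have been accepted or $K$ have been shortened. Let $t$ be the number of steps taken, and set $\xi_{i+1}=y_t$.

**Step 3: Model update.** Let
$$
\hat f(z)=\max_{0\le j<t}\{f(y_j)+g(y_j)^T(z-y_j)\},
$$
and consider the condition
$$
f(y_t)\le\min_z\Big\{\hat f(z)+\frac1{2H}\|z-y_0\|^2\Big\}. \tag{2.4}
$$
If it holds for every $H>0$, stop. Otherwise let $H_i$ be the largest $H\le H_{i-1}$ for which it holds, and let $z_i$ be the corresponding minimizer. Set $v_{i+1}=v_i+(z_i-y_0)/\alpha_i$, increase $i$ by one and go to Step 1.

We record three observations.

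(I) Step 3 needs no new evaluations, and $L$ is never used. The right side of (2.4) is continuous and nonincreasing in $H$, and Lemma 3.3 will show that (2.4) holds for some $H>0$. If it holds for every $H$, then $y_t$ is a minimizer because $\hat f\le f$.

(II) The first $I$ cycles use at most $I(K+1)$ corrections and at most $I(T+K+1)\le IT(K+2)$ iterations. Also $K+2\le5\lambda^2$.

(III) Each shortened step multiplies $\pi_j$ by $1+1/\lambda$. Hence a cycle with $K$ shortened steps has
$$
\pi_t\ge e^{K/(2\lambda)}\|s_0\|\ge T\|s_0\|. \tag{2.5}
$$

## 3 Global convergence

**Assumption 1** The function $f$ is convex, its gradient is $L$-Lipschitz, and it attains its minimum $f^*$. We write $x^*$ for the minimizer nearest to $x_0$, and $R=\|x_0-x^*\|$.

**Assumption 2** The level set $\{x:f(x)\le f(x_0)\}$ has finite diameter $D$.

Put
$$
\tau=\delta(1-\sigma)c^2,\qquad \vartheta=\frac1{\delta c},\qquad \beta=\frac{1-c}{\delta c},
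$$
so that $p=1/(1+\beta)$. The first lemma is standard.

**Lemma 3.1** *Under Assumption 1, every trial step $s$ at $x$ satisfies*
$$
\|s\|\ge\frac\tau L\|g(x)\|,\qquad f(x)-f(x+s)\ge\frac\tau L\|g(x)\|^2. \tag{3.1}
$$
*If Assumption 2 also holds, accepting every step gives $f(x_N)-f^*\le LD^2/(\tau N)$.*

*Proof* By (2.3) and (2.1), $L\|s\|^2\ge(1-\sigma)c\|g\|\|s\|$. Together with (2.1) and (2.2), this gives (3.1). If every step is accepted, then $\Delta_k=f(x_k)-f^*\le D\|g(x_k)\|$. Hence $1/\Delta_{k+1}-1/\Delta_k\ge\tau/(LD^2)$, and we sum over $k$. ∎

A Wolfe step can move away from a point with lower function value. The next lemma bounds this movement and is the source of the exponent $p$.

**Lemma 3.2** *Let $s\neq0$ satisfy (2.1) and (2.2) at $y$, and let $g=g(y)$. Suppose $0<\Delta\le g^T(y-z)$. Put $r=\|y-z\|$ and $\theta=(f(y)-f(y+s))/\Delta$. Then*
$$
\|s\|\le\vartheta\theta r,\qquad \|y+s-z\|^2\le(1+\beta\theta)r^2+\|s\|^2. \tag{3.2}
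$$

*Proof* The first inequality follows from $\delta c\|g\|\|s\|\le-\delta g^Ts\le\theta\Delta\le\theta\|g\|r$.

The eigenvalues of $gs^T+sg^T$ are at most $\|g\|\|s\|+g^Ts$. With $v=y-z$, it follows that
$$
2(g^Tv)(s^Tv)\le(\|g\|\|s\|+g^Ts)r^2\le(1/c-1)(-g^Ts)r^2\le\beta\theta\Delta r^2 .
$$
Since $g^Tv\ge\Delta$, we get $2s^Tv\le\beta\theta r^2$, which gives the second inequality. ∎

We call the trial steps *bounded* if they all satisfy $\|s\|\le h_{\max}\|g\|/L$ for some constant $h_{\max}$. In that case Algorithm 2.1 can be run *without shortening*, so that each cycle consists of $T$ accepted steps.

**Lemma 3.3** *Under Assumption 1, condition (2.4) holds in every cycle with $H=T^p/(CL)$. The same is true without shortening if the trial steps are bounded, with $C$ depending also on $h_{\max}$.*

*Proof* Fix $z$ with $\hat f(z)<f(y_t)$, and put
$$
\Delta_j=f(y_j)-\hat f(z),\qquad r_j=\|y_j-z\|,\qquad \theta_j=1-\Delta_{j+1}/\Delta_j .
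$$
We must show that $\Delta_t\le CLr_0^2T^{-p}$.

By convexity, shortened steps still satisfy (2.1) and (2.2). So the $\Delta_j$ are positive and decreasing. The definition of $\hat f$ gives
$$
\Delta_j\le g(y_j)^T(y_j-z)\le\|g(y_j)\|r_j\qquad(j<t), \tag{3.3}
$$
and Lemma 3.2 applies to every step. The first step is accepted. Therefore $\pi_1\le\vartheta r_0$, $r_1\le(1+\vartheta)r_0$ and
$$
\Delta_1\le\|g(y_0)\|r_0-\frac\tau L\|g(y_0)\|^2\le\frac{Lr_0^2}{4\tau}. \tag{3.4}
$$
Let $X=Lr_0^2/(4\tau\Delta_t)$. Then $X\ge\Delta_1/\Delta_t\ge1$, and our goal is $X\ge T^p/C$.

Put $C_0=2\vartheta/\beta\ge1$ and $\beta'=\beta+\vartheta C_0/\lambda$, and define
$$
\bar r_j=(1+\vartheta)r_0(\Delta_1/\Delta_j)^{\beta'/2}\qquad(1\le j\le t).
$$
We claim that $r_j\le\bar r_j$ and $\pi_j\le C_0\bar r_j$. This holds for $j=1$. Suppose it holds for some $j<t$. Then $\|s_j\|\le\vartheta\theta_j\bar r_j$ by (3.2), and $\|s_j\|\le C_0\bar r_j/\lambda$ by Step 2. We multiply these bounds and use $1+a\theta\le(1-\theta)^{-a}$ for $a\geq0$. This gives
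$$
r_{j+1}^2\le(1+\beta'\theta_j)\bar r_j^2\le\bar r_{j+1}^2,\qquad
\pi_{j+1}\le C_0(1+\beta\theta_j/2)\bar r_j\le C_0\bar r_{j+1}.
$$
The claim follows. In particular,
$$
\max_{j\le t}r_j\le Cr_0X^{\beta'/2},\qquad \pi_t\le Cr_0X^{\beta'/2}. \tag{3.5}
$$

Suppose $T$ steps were accepted. By (3.1) and (3.3), each of them increases $1/\Delta_j$ by at least $\tau/(Lr_j^2)$. Hence
$$
T\le \frac{L\max_jr_j^2}{\tau\Delta_t}\le CX^{1+\beta'}. \tag{3.6}
$$
Suppose instead that $K$ steps were shortened. Then (2.5), (3.1) and (3.3) give
$$
\pi_t\ge \frac{T\tau\Delta_t}{Lr_0}=\frac{Tr_0}{4X}.
$$
By (3.5), again $T\le CX^{1+\beta'}$. In both cases $X\ge T^p/C$, because $1/(1+\beta')\ge p-\vartheta C_0/\lambda$ and $\ln T\le\lambda$.

Finally, suppose the steps are bounded and none is shortened. Then $\|s_j\|^2\le\vartheta h_{\max}(\Delta_j-\Delta_{j+1})/L$, so (3.4) gives $\sum_{j\ge1}\|s_j\|^2\le Cr_0^2$. By (3.2),
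$$
r_{j+1}^2\Delta_{j+1}^\beta\le r_j^2\Delta_j^\beta+\|s_j\|^2\Delta_1^\beta\qquad(j\ge1).
$$
Summing gives $\max_jr_j\le Cr_0X^{\beta/2}$. Thus (3.6) holds with $\beta$ in place of $\beta'$. ∎

**Theorem 3.4** *Suppose Assumption 1 holds and $m\ge5\lambda^2$. For any trial steps, Algorithm 2.1 finds, within $N$ iterations and $m$ corrections, an iterate $x$ with*
$$
f(x)-f^*\le C\lambda^4\frac{LR^2}{m^{2-p}N^p}. \tag{3.7}
$$
*If the trial steps are bounded and shortening is omitted, then (3.7) holds for every $1\le m\le N$ without the factor $\lambda^4$, with $C$ depending also on $h_{\max}$.*

*Proof* We may assume that the algorithm does not stop at a minimizer. We use the usual potential argument for accelerated methods, as in [1]. By strong convexity, (2.4) and $\hat f\le f$, every $z$ satisfies
$$
f(\xi_{i+1})\le f(z)+\frac1{2H_i}\big(\|z-y_0\|^2-\|z-z_i\|^2\big).
$$
Take $z=(1-\alpha_i)\xi_i+\alpha_ix^*$. Then $z-y_0=\alpha_i(x^*-v_i)$ and $z-z_i=\alpha_i(x^*-v_{i+1})$. Convexity gives
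$$
\frac{2H_i}{\alpha_i^2}\big(f(\xi_{i+1})-f^*\big)+\|v_{i+1}-x^*\|^2\le\frac{2H_i(1-\alpha_i)}{\alpha_i^2}\big(f(\xi_i)-f^*\big)+\|v_i-x^*\|^2 .
$$
We have $\alpha_0=1$. For $i\ge1$ we have $H_i\le H_{i-1}$ and $(1-\alpha_i)/\alpha_i^2\le1/\alpha_{i-1}^2$. So the inequalities telescope, and Lemma 3.3 yields
$$
f(\xi_I)-f^*\le\frac{2R^2}{H_{I-1}(I+1)^2}\le\frac{CLR^2}{T^p(I+1)^2}.
$$
Take $I=\lfloor m/(K+2)\rfloor\ge1$. By observation (II), both budgets are respected and $I+1\ge m/(5\lambda^2)$. Since $T\ge N/(2m)$, (3.7) follows.

Without shortening, take $I=\lceil m/2\rceil$. This uses $I-1$ corrections and $IT+I-1\le mT\le N$ iterations. ∎

## 4 Lower bounds

In this section $\delta\le1/2$. Note that $p<c$. The hard function has three groups of variables $(u,z,w)$.

- The variable $z$ carries a function of Nemirovsky–Yudin type, whose pieces must be discovered in order.
- The variable $u$ lets the line search reduce $f$ for a long time while making little progress in $z$.
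- The scalar $w$ oscillates. It supplies the curvature required by (2.3). It also allows the other variables to move at a cosine close to $p$, although the whole step has cosine at least $c$.

We begin with $w$.

**Lemma 4.1** *There are positive constants $\omega_*,K_0,\bar h,\varepsilon_0$, a constant $\chi_0\in(c,1)$ and an integer $k_0$, depending only on $\delta$ and $c$, with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $q=p+K_0\varepsilon$; then $q\le c$. Let $f(y,w)=f^0(y)+w^2/2$, where $f^0$ is convex with an $\varepsilon$-Lipschitz gradient $G$. Call $(y,w)$ tuned if $|w|=\omega_*\|G(y)\|$.*

*Suppose $G(y)\ne0$. Let $d$ be a direction whose cosine with $-G(y)$ is at least $q$ if $(y,w)$ is tuned, and at least $\chi_0$ otherwise. Then a trial step $s$ at $(y,w)$ can be chosen so that:*

*(a) its $y$-part is a nonnegative multiple of $d$ of length at most $\bar h\|G(y)\|$, its norm is at most $2\bar h\|g(y,w)\|$, and $G\neq0$ at the new point;*

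*(b) in any chain of consecutive steps chosen in this way, at most $k_0$ steps start from points that are not tuned.*

*Proof* Let $\omega_*^2=(1-\delta)p/\delta$. From (1.2),
$$
\frac{p+\omega_*^2}{1+\omega_*^2}=c. \tag{4.1}
$$
Let $\Omega=\max\{\omega_*/\delta,\ c/\sqrt{1-c^2}\}$. Choose $0<\omega_1<\min\{1,\omega_*\}$ so small that $c/\omega_1\ge2\Omega$ and $\chi_0:=c(1+\omega_1^2)<1$. Put $K_0=p(2+\omega_*^{-2})/\delta$ and $\bar h=3+2\omega_1^{-2}$. The constant $\varepsilon_0$ is taken sufficiently small in terms of these.

By scaling and symmetry, assume $\|G(y)\|=1$ and $w=\omega\ge0$. We use steps $s=h(d,-\bar\omega)$, where $\bar\omega>0$ and $d$ has been rescaled so that $\|d\|\le1$. Write $\chi=-G(y)^Td$. Then
$$
-g^Ts=h(\chi+\omega\bar\omega).
$$
Along $s$, the function exceeds its linearization by at most $h^2(\bar\omega^2+\varepsilon\|d\|^2)/2$. The inner product of the gradient with $s$ increases by at least $h^2\bar\omega^2$. Since $\sigma>\delta$, the vector $s$ is a trial step provided that
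$$
\chi+\omega\bar\omega\ge c\sqrt{(1+\omega^2)(\|d\|^2+\bar\omega^2)} \tag{4.2}
$$
and
$$
h_-:=\frac{(1-\delta)(\chi+\omega\bar\omega)}{\bar\omega^2}\le h\le h_+:=\frac{2(1-\delta)(\chi+\omega\bar\omega)}{\bar\omega^2+\varepsilon\|d\|^2}. \tag{4.3}
$$
Let $G_+=G(y+hd)$, so that $|\,\|G_+\|-1|\le\varepsilon h$. Let $\omega_+=|\omega-h\bar\omega|/\|G_+\|$ be the new ratio. There are four cases.

*Case 1: $\omega=\omega_*$.* Take $\bar\omega=\omega$ and scale $d$ so that $\chi=q$. Then (4.2) follows from (4.1). Here
$$
h_-=1+(2+\omega_*^{-2})\varepsilon,\qquad h_+\ge\frac{2h_-}{1+\varepsilon\omega_*^{-2}} .
$$
For small $\varepsilon$, the interval $[h_-,h_+]$ therefore contains $[2/(1+\varepsilon),2/(1-\varepsilon)]$. At the two ends of the latter interval, $h-1$ equals $1-\varepsilon h$ and $1+\varepsilon h$, respectively. By continuity, some $h$ in it has $h-1=\|G_+\|$. The new point is then tuned.

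*Case 2: $\omega\ge\Omega$.* Scale $d$ to zero, and take $\bar\omega=\omega$ and $h=1-\omega_*/\omega\in[1-\delta,1]$. Both (4.2) and (4.3) hold, and the new point is tuned.

*Case 3: $\omega_*<\omega<\Omega$.* Take $\bar\omega=\omega$ and scale $d$ so that $\chi=p$. Then (4.2) follows from (4.1), and $h_-\le1\le h_+$ when $\varepsilon\le p$. Take $h=1$, so that $\omega_+=0$.

*Case 4: $\omega<\omega_*$.* Take $\|d\|=1$, $\bar\omega=\max\{\omega,\omega_1\}$ and $h=h_+$. Condition (4.2) follows from $\chi\ge\chi_0$, and (4.3) holds when $\varepsilon\le\omega_1^2$. We have $h\le\bar h$ and
$$
\omega_+=(1-2\delta)\omega+\frac{2(1-\delta)\chi}{\bar\omega}+O(\varepsilon),
$$
where the implied constant depends only on $\delta$ and $c$. If $\omega\le\omega_1$, then $\omega_+\ge c/\omega_1-O(\varepsilon)\ge\Omega$. If $\omega_1<\omega<\omega_*$, then
$$
\omega_+-\omega\ge2\delta\omega_*(c/p-1)-O(\varepsilon)\ge\delta\omega_*(c/p-1).
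$$

In all cases $h\le\bar h$ and $\bar\omega\le\max\{\omega,1\}$, which gives (a) when $\varepsilon\bar h<1$. A chain leaves the interval $(\omega_1,\omega_*)$ upward within $\lceil p/(\delta(c-p))\rceil$ steps. From outside that interval it becomes tuned within three steps, and then it stays tuned. This proves (b). ∎

We next choose weights for $u\in\mathbb R^\ell$. For $q\in(0,1)$ put
$$
\nu=\sqrt{1-q^2},\qquad b=\frac{1-q}{1+q},\qquad a_i=\sqrt{i^b-(i-1)^b}\quad(1\le i\le\ell).
$$
The $a_i$ decrease from $a_1=1$. For $i\ge2$ we have $a_i\le\sqrt b\,(i-1)^{(b-1)/2}$. Since $2\sqrt b/(1+b)=\nu$, comparison with an integral gives
$$
\sum_{i\le j}a_i^2=j^b,\qquad \sum_{i\le j}a_i\le1+\nu j^{(1+b)/2}. \tag{4.4}
$$
For a nonempty index set $A$, let $\bar a_A$ be the mean of the $a_i$ over $A$. For a vector $v$, let $v_A$ be $v$ with the entries outside $A$ set to zero.

**Lemma 4.2** *Suppose $A$ contains every $i$ with $a_i\ge\bar a_A$. Let $\gamma\in[-1,1]^\ell$ satisfy $\gamma_i=1$ for all $i\in A$ with $a_i<\bar a_A$. Then for every $\mu\ge0$,*
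$$
a_A^T(\gamma-\mu a)\le\nu\|a_A\|\,\|\gamma-\mu a\|+2. \tag{4.5}
$$

*Proof* Put $S=|A|\bar a_A$, $\kappa=\bar a_A/\nu^2$ and $Q(t)=t^2-2\kappa t+\nu^2\kappa^2$. The roots of $Q$ are $\bar a_A/(1+q)$ and $\bar a_A/(1-q)$.

Let $j$ be the last index with $a_j\ge\bar a_A/(1+q)$. If $i>j$, then $Q(a_i)>0$. If $i\le j$ and $i\notin A$, then $a_i<\bar a_A$, so $Q(a_i)\le0$. By (4.4),
$$
\|a_A\|^2-\kappa S=\sum_{i\in A}Q(a_i)\ge\sum_{i\le j}Q(a_i)\ge\big(j^{b/2}-\nu\kappa j^{1/2}\big)^2-2\kappa\ge-2\kappa .
$$
Multiplying by $\nu^2|A|$ gives $\nu^2|A|\|a_A\|^2\ge S(S-2)$. Hence $S\le\nu\sqrt{|A|}\,\|a_A\|+2$.

For every $i\in A$ we have $(a_i-\bar a_A)(\gamma_i-1)\le0$. Summing these inequalities and using $\|\gamma_A\|\le\sqrt{|A|}$, we obtain
$$
a_A^T\gamma\le\bar a_A\sum_{i\in A}\gamma_i\le\frac{S\|\gamma_A\|}{\sqrt{|A|}}\le\nu\|a_A\|\|\gamma_A\|+2.
$$
Now (4.5) follows from $\|\gamma_A\|\le\|\gamma-\mu a\|+\mu\|a_A\|$ and $\nu\le1$. ∎

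We can now define the hard functions. Decrease $\varepsilon_0$ if necessary so that $\bar h\varepsilon_0\le p^2$. Set
$$
\varepsilon=\frac{\varepsilon_0}\lambda,\quad q=p+K_0\varepsilon,\quad \bar t=\frac{\bar h\varepsilon}{p^2}\le1,\quad T=\Big\lceil\frac Nm\Big\rceil,\quad \ell=\lceil(\bar tT)^{1+q}\rceil,
$$
and let $\Lambda=\sqrt\ell\,\|a\|=\ell^{1/(1+q)}$. Since $\varepsilon N/m\ge\varepsilon_0$, we have
$$
\|a\|^2\le\sum_ia_i\le\Lambda\le\ell,\qquad \bar tT\le\Lambda\le\bar tT+1\le C\varepsilon N/m. \tag{4.6}
$$
Let $M$ be the least positive integer with $(M-2)/(M+2)\ge\chi_0$. Put $K_1=M+k_0+8$ and $J=3mK_1$.

For $1\le j\le J$ and orthonormal vectors $e_1,\dots,e_j\in\mathbb R^{J+2N+1}$, define
$$
P_j(z)=\max\Big\{\max_{i\le j}\,(2J-i-e_i^Tz),\ \|z\|-2J^{3/2}\Big\},
$$
$$
F_j(z)=\min_{z'}\Big\{P_j(z')+\tfrac12\|z-z'\|^2\Big\}.
$$
The function $P_j$ is convex and $1$-Lipschitz. So its Moreau envelope $F_j$ is convex and $1$-Lipschitz, has a $1$-Lipschitz gradient, and satisfies $P_j-1/2\le F_j\le P_j$. The minimizing $z'$ lies within distance $1$ of $z$.

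Let $\zeta$ and $\varphi$ be the scalar functions that vanish at $0$ and whose derivatives are the projections onto $[-1,1]$ and $[0,M]$, respectively. Write $\tilde z=z/(M\sqrt\ell)$ and $\psi(u)=a^Tu/\Lambda$. Define
$$
\Phi_j(u,z)=\sum_{i=1}^\ell\zeta(u_i)+\ell\,\varphi\big(F_j(\tilde z)-\psi(u)\big),\qquad
f_j(u,z,w)=\frac\varepsilon4\Phi_j(u,z)+\frac{w^2}2, \tag{4.7}
$$
and let $V_j(u,z)=\max\{F_j(\tilde z),\psi(u)\}$.

**Lemma 4.3** *The functions $\Phi_j$ have the following properties.*

*(a) $\Phi_j$ is convex and has a $4$-Lipschitz gradient. Its minimum is $0$, attained at $u=0$, $\tilde z=2J\sum_{i\le j}e_i$. Moreover $\Phi_j\ge\Lambda(V_j-1)$ and $\Phi_j\ge\|u\|-1/2$.*

*(b) $\nabla_u\Phi_j=\gamma-\mu a$, where $\gamma_i=\zeta'(u_i)$ and $\mu\ge0$. If $F_j(\tilde z)-\psi(u)\ge M$, the cosine between $(a,0)$ and $-\nabla\Phi_j$ is at least $\chi_0$.*

*(c) If $V_j(u,z)\ge2J-j+3$ and $z$ is orthogonal to $e_{j+1},\dots,e_J$, then $\Phi_j=\Phi_J$ near $(u,z)$.*

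*Proof* (a) The function $W=F_j(\tilde z)-\psi(u)$ is convex. It satisfies $\|\nabla W\|^2\le2/\ell$, and $\nabla W$ is $1/(M^2\ell)$-Lipschitz. The function $\varphi$ is convex, and $\varphi'$ is $1$-Lipschitz with values in $[0,M]$. Hence $\ell\varphi(W)$ is convex with a $(2+1/M)$-Lipschitz gradient. This gives the first claim. Both terms of $\Phi_j$ are nonnegative, and both vanish at the stated point.

For $v\in[-1,1]^\ell$ we have $\sum_i\zeta(u_i)\ge v^Tu-\|v\|^2/2$. Taking $v=u/\|u\|$ gives $\Phi_j\ge\|u\|-1/2$. Taking $v=a$ gives $\sum_i\zeta(u_i)\ge\Lambda(\psi(u)-1/2)$. Adding $\ell\varphi(W)\ge\Lambda(\max\{W,0\}-1/2)$ gives $\Phi_j\ge\Lambda(V_j-1)$.

(b) The first claim follows by differentiation. If $W\ge M$, then
$$
-\nabla\Phi_j=M\sqrt\ell\,\big(a/\|a\|,0\big)-\big(\gamma,\sqrt\ell\,\nabla F_j(\tilde z)\big).
$$
The last vector has norm at most $2\sqrt\ell$. So the cosine is at least $(M-2)/(M+2)$.

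(c) Put $B=2J-j$. At $\tilde z+v$, the pieces with index greater than $j$ are at most $B-1+\|v\|$.

If $P_j(\tilde z)\ge B+2$, then $P_j=P_J$ on the ball of radius $3/2$ about $\tilde z$. Hence $F_j=F_J$ on the ball of radius $1/2$.

Otherwise $F_j(\tilde z)\le F_J(\tilde z)\le P_J(\tilde z)<B+2$. The hypothesis then forces $\psi(u)\ge B+3$. So the $\varphi$-terms of both $\Phi_j$ and $\Phi_J$ vanish near $(u,z)$. ∎

**Theorem 4.4** *Let $0<c<1$, $0<\delta\le1/2$, $\delta<\sigma<1$ and $1\le m\le N$. Consider any safeguard that makes at most $m$ corrections in $N$ iterations. For each of the inequalities*
$$
\min_{k\le N}f(x_k)-f^*\ge\frac{LR^2}{C\lambda^{1-p}m^{2-p}N^p}, \tag{4.8}
$$
$$
\min_{k\le N}f(x_k)-f^*\ge\frac{LD^2}{C}\min\Big\{\frac1N,\ \frac1{\lambda^{1-p}m^{2-p}N^p}\Big\}, \tag{4.9}
$$
*there are a dimension $n$, a function satisfying Assumptions 1–2 with $L=1$, a nonoptimal starting point, and trial steps for which that inequality holds. The trial steps are bounded, with $h_{\max}=2\bar h$.*

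*Proof* The starting point is specified at the end; the construction works for any $x_0$.

*Blocks.* Divide $x_0,\dots,x_N$ into blocks as they are generated. A block begins at $x_k$ if $k$ is a multiple of $T$ or if $x_k$ was produced by a correction. There are at most $2m+1\le3m$ blocks. The first iterate of a block and the trial points generated in it form a chain of at most $T$ consecutive trial steps. This chain contains every iterate of the block.

At the beginning of each block, add $K_1$ vectors to the orthonormal family. Choose them orthogonal to the $z$-parts of all iterates and trial points so far, including the first iterate of the block. The dimension allows this. If the family now has $j$ members, report values and gradients of $f_j$ throughout the block. At the first point of the block, the piece with index $j-K_1+1$ shows that
$$
F_j(\tilde z)\ge B_1:=2J-j+K_1-3/2. \tag{4.10}
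$$
In particular $\Phi_j>0$ there, so $\nabla\Phi_j\neq0$.

*Trial steps.* Set $A=\{1,\dots,\ell\}$ at the beginning of each block. Generate the trial steps by Lemma 4.1, with $y=(u,z)$, $f^0=\varepsilon\Phi_j/4$ and the following directions.

1. If $F_j(\tilde z)-\psi(u)\ge M$, take $d=(a,0)$.
2. Otherwise, if the point is not tuned, take $d=-\nabla\Phi_j$.
3. Otherwise, first update $A$: as long as some $i\in A$ has $u_i<1$ and $a_i<\bar a_A$, remove one such index. Then take
$$
d=-\nabla\Phi_j+\nu\|\nabla\Phi_j\|\,\big(a_A/\|a_A\|,\,0\big).
$$

The cosines with $-\nabla\Phi_j$ are at least $\chi_0$, $1$ and $\sqrt{1-\nu^2}=q$, respectively. So Lemma 4.1 applies.

In rules 2 and 3 we have $\|d\|\ge(1-\nu)\|\nabla\Phi_j\|\ge p^2\|\nabla\Phi_j\|/2$. Hence the $(u,z)$-part of the step is $td$ with $0\le t\le\bar t\le1$.

Each removal increases $\bar a_A$, and the index $1$ is never removed. Thus $A$ always contains every $i$ with $a_i\ge\bar a_A$. After the update in rule 3, the hypotheses of Lemma 4.2 hold with $\gamma_i=\zeta'(u_i)$.

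*An invariant.* We claim that every point of the chain satisfies
$$
V_j(u,z)\ge2J-j+3. \tag{4.11}
$$
Consider the potential
$$
\Psi=\sum_{i\in A}a_i(u_i-1)+\sum_{i\notin A}a_i\min\{u_i,0\}\le\Lambda\psi(u).
$$
Removing an index with $u_i<1$ does not decrease $\Psi$. The three kinds of step affect it as follows.

- Rule 1 decreases no $u_i$, so it does not decrease $\Psi$.
- Rule 2 decreases each $u_i$ by at most $1$, so it decreases $\Psi$ by at most $\Lambda$. By Lemma 4.1(b), it is used at most $k_0$ times in the block.
- Under rule 3, a coordinate $i\notin A$ becomes $u_i-t\gamma_i+t\mu a_i\ge\min\{u_i,0\}$. So the second sum in $\Psi$ does not decrease. By Lemma 4.2, the first sum changes by
$$
t\big(-a_A^T(\gamma-\mu a)+\nu\|a_A\|\|\nabla\Phi_j\|\big)\ge-2\bar t .
$$

Since $\bar tT\le\Lambda$, the decreases of $\Psi$ in one block total at most $(k_0+2)\Lambda$.

Rule 1 leaves $z$ and $A$ unchanged. So (4.10), and hence (4.11), holds up to and including the first point at which rule 1 does not apply. At that point $\psi(u)>B_1-M$. Before $A$ is updated there, (4.6) gives
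$$
\Psi=\Lambda\psi(u)-\sum_ia_i\ge\Lambda(B_1-M-1).
$$
At all later points of the chain, therefore,
$$
\psi(u)\ge\Psi/\Lambda\ge B_1-M-k_0-3\ge2J-j+3 .
$$
This proves (4.11).

*Consistency.* At the end, complete the orthonormal family to $J$ members, choosing the new vectors orthogonal to the $z$-parts of all iterates and trial points. Let $f=f_J$. By Lemma 4.3(a), $f$ satisfies Assumptions 1–2 with $L=1$ and $f^*=0$.

By (4.11) and Lemma 4.3(c), all reported values and gradients are those of $f$. Conditions (2.1)–(2.3) involve only these data. As the safeguard is deterministic, we have described a valid run on $f$. By (4.11) and Lemma 4.3(a),
$$
f(x_k)\ge\varepsilon\Lambda J/4\qquad(0\le k\le N). \tag{4.12}
$$

*Scaling.* We have $\Lambda/\ell=\Lambda^{-q}$, $J=3K_1m$ and $(N/m)^{q-p}\le e^{K_0\varepsilon_0}$. Hence (4.6) gives
$$
\frac{\varepsilon\Lambda J}{\ell J^3}\ge\frac{\varepsilon^{1-p}}{Cm^2(N/m)^p},\qquad
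\frac{\varepsilon\Lambda J}{\Lambda^2J^2}\ge\frac1{CN}. \tag{4.13}
$$

For (4.8), take $x_0=0$. Then $R^2\le4M^2\ell J^3$, and (4.12)–(4.13) give the result.

For (4.9), take $x_0$ with $u_1=2J\Lambda$ and all other coordinates zero. Then $\psi(u)=2J\ge F_J(0)$, so $f(x_0)\le\varepsilon J\Lambda/2$. On the level set we therefore have $\Phi_J\le2J\Lambda$ and $w^2\le J\Lambda$. By Lemma 4.3(a), this implies $\|u\|\le2J\Lambda+1/2$ and $F_J(\tilde z)\le2J+1$. The last bound gives $\|\tilde z\|\le2J^{3/2}+2J+3/2$. Thus
$$
D^2\le C(\Lambda^2J^2+\ell J^3),
$$
and (4.9) follows from (4.12)–(4.13). ∎

To combine the two theorems, define
$$
E(m,N)=\inf\ \sup\ \frac{\min_{k\le N}f(x_k)-f^*}{LD^2}.
$$
The infimum is over safeguards with at most $m$ corrections in $N$ iterations. The supremum is over all dimensions, all $f$ and nonoptimal $x_0$ satisfying Assumptions 1–2, and all trial steps.

**Corollary 4.5** *For the parameters of Theorem 4.4 and all $1\le m\le N$,*
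$$
\frac1C\min\Big\{\frac1N,\ \frac{\lambda^{p-1}}{m^{2-p}N^p}\Big\}\le E(m,N)\le C\min\Big\{\frac1N,\ \frac{\lambda^4}{m^{2-p}N^p}\Big\}.
$$

*Proof* The lower bound is (4.9). For $m\ge5\lambda^2$, the upper bound follows from Lemma 3.1, Theorem 3.4 and $R\le D$. For $m<5\lambda^2$ we have $\lambda^4m^{p-2}N^{-p}\ge1/(25N)$, so Lemma 3.1 suffices. ∎

In particular, $E(m,N)$ has the order $1/N$ of the monotone method whenever $m\le(N/\lambda)^{(1-p)/(2-p)}$. For $1<r<2$, the number of corrections necessary and sufficient for the rate $N^{-r}$ is $N^{(r-p)/(2-p)}$, up to logarithmic factors. For the rate $N^{-2}$, the ratio $N/m$ must stay bounded.

Finally we return to NASA, with its backtracking parameter $\rho>1$ and zero stopping tolerance. We use the following facts from [15, Lemmas 3.2–3.3 and Theorem 3.5], which hold under Assumptions 1–2 with $L=1$.

- Each iteration either accepts the trial point or enters a "While Loop".
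- The loop makes at most $\max\{\lceil\log_\rho\eta_k\rceil,0\}+1$ passes, where $\eta_k=(f(x_k)-f(\bar x_{k+1}))/\|g(x_k)\|^2$. Each pass evaluates two new points, and the last point evaluated becomes $x_{k+1}$.
- The iterates satisfy $f(x_k)-f^*\le4R^2/(\min\{\tau,1/\rho\}\,k^2)$.

**Corollary 4.6** *For the parameters of Theorem 4.4 there is $\kappa>0$, depending only on $\delta,\sigma,c,\rho$, with the following property. For every sufficiently large $k$, there are a function and a starting point satisfying Assumptions 1–2, and trial steps, for which NASA enters its While Loop in at least $\kappa k$ of its first $k$ iterations.*

*Proof* Let $N=2k$ and $m=\lfloor\kappa'k\rfloor\ge1$, where $\kappa'\in(0,1)$ will be small. Regard NASA as a safeguard that makes one correction for each point evaluated in the loop. Once $m$ corrections have been made, let the safeguard accept every step.

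Apply (4.8) to this safeguard. Run NASA on the resulting function, with the resulting trial steps for as long as the simulation lasts and with arbitrary trial steps afterwards. During the simulation, convexity gives $\eta_i\le\|s_i\|/\|g(x_i)\|\le2\bar h$. So each loop costs at most a constant number $n_0$ of corrections.

Suppose at most $m/n_0$ of the first $k$ iterations enter the loop. Then the simulation reaches the $k$-th iterate of NASA within $m$ corrections and $k+m\le N$ iterations. Comparing (4.8) with the rate of NASA gives $\lambda^{p-1}(N/m)^{2-p}\le C$, where $C$ depends also on $\rho$. Since $\lambda\le N/m$, it follows that $2/\kappa'\le N/m\le C$. This is false for small $\kappa'$. So we may take $\kappa=\kappa'/(2n_0)$. ∎

## 5 Conclusion

For smooth convex minimization with angle constant $c<1$ and Armijo parameter $\delta\le1/2$, we have determined, up to powers of $1+\ln(N/m)$, what a deterministic safeguard can guarantee with $m$ corrections among $N$ Wolfe steps. The exponent $p$ depends on $\delta$ and $c$, but not on the curvature parameter $\sigma$. In the worst case NASA overrules a fixed fraction of its trial steps, and so must any deterministic safeguard with the same rate.

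The lower bound concerns the whole class of trial steps admitted in [15], in a dimension that grows with $N$. It does not assert that a particular conjugate gradient formula produces these steps, and it does not cover $c=1$, $\delta>1/2$ or randomized safeguards. The remaining gap between the bounds is a factor of order $\lambda^{5-p}$. It is $\lambda^{1-p}$ for bounded trial steps with $h_{\max}\ge2\bar h$.

## References

1. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2, 183–202 (2009)
2. Florea, M.I.: Gradient methods with memory for minimizing composite functions. arXiv:2203.07318
3. Güler, O.: New proximal point algorithms for convex minimization. SIAM J. Optim. 2, 649–664 (1992)
4. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31, 1–14 (2015)
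5. Karimi, S., Vavasis, S.: Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613
6. Liao, F.-Y., Madden, T., Zheng, Y.: An accelerated proximal bundle method for convex optimization. arXiv:2512.04523
7. Lin, H., Mairal, J., Harchaoui, Z.: A universal catalyst for first-order optimization. In: Advances in Neural Information Processing Systems 28 (2015)
8. Liu, K.: Terminal and periodic extrapolation in gradient descent. arXiv:2612.21818
9. Luner, A., Grimmer, B.: On averaging and extrapolation for gradient descent. arXiv:2402.12493
10. Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23, 1092–1125 (2013)
11. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
12. Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer (2004)
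13. Vernimmen, P., Glineur, F.: Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145
14. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
15. Zhang, H.: A nonmonotone approximate sequence algorithm for unconstrained nonlinear optimization. Comput. Optim. Appl. 57, 27–43 (2014)
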